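\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bmx}{\bm{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\op}{\overline{p}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oL}{\overline{\mathcal{L}}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\OVA}{\mathrm{OVA}}
\newcommand{\PC}{\mathrm{PC}}

\title{A Short Proof of the Estimation Error Bounds\\ for Learning from Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-class classifier can be trained even when each example names only one wrong class. Ishida, Niu, Hu and Sugiyama (2017) proved \emph{estimation error bounds} for such training, with the one-versus-all and pairwise-comparison losses. We give a simpler proof that treats both losses at once. We write the loss as a \emph{weighted sum of binary terms} in which the label affects only the weights, and we bound every term by one elementary lemma, proved in a few lines. The only result we quote is McDiarmid's inequality. The proof keeps the original assumptions and reduces the complexity terms of the two bounds by factors of two and four.
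\end{abstract}

\section{Introduction}

Ruling out one class is often easier for an annotator than finding the right one. Ishida et al.~\cite{ishida17} showed that such \emph{complementary labels} suffice for learning. They constructed an unbiased risk estimator (their Theorems 1 and 2) and, as their main guarantee, bounded the estimation error of its minimizer (their Theorem 6) for the \emph{one-versus-all} (OVA) and \emph{pairwise-comparison} (PC) losses.

Unbiasedness is a short calculation, and nearly all of the work lies in the error bounds. The obstacle is that the label decides which score function enters which term of the loss. In \cite{ishida17}, this dependence is removed by inserting label indicators, converting them to signs, and absorbing the signs into Rademacher variables. Talagrand's contraction lemma then gives one complexity estimate for OVA and another for PC. A third lemma combines these with symmetrization and McDiarmid's inequality to bound the uniform deviation in both directions.

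Later work has mainly widened the setting. The estimator was extended to arbitrary losses in \cite{ishida19}. The bounds of \cite{cao20,feng20} allow general Lipschitz losses and several complementary labels, but their complexity terms carry a factor of order $K^3$ for $K$ classes and do not recover the original theorem. The closest analysis is that of Katsura and Uchida \cite{katsura20}, who allow sets of candidate labels and again estimate the OVA and PC loss classes separately. For a single complementary label, their OVA complexity term has coefficient $4K(K+1)$, against $4K(K-1)$ in \cite{ishida17}.

Our proof makes three simplifications. First, we index the terms of the loss so that the label only multiplies each term by a number in $[-1,1]$. This removes the indicator argument and merges OVA and PC into one case. Second, we compare the deviation of each term directly with a Rademacher average of the scores. One replacement step does the work of both symmetrization and contraction, with no ghost sample and no Rademacher complexity of a loss class. Third, we apply concentration once, to a quantity that dominates the estimation error, so no two-sided bound is needed.

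These steps build on known ideas. The weights form a coding matrix in the spirit of Allwein et al.~\cite{allwein00}. Centering the binary loss appears in \cite{ishida17,katsura20}, and Wang et al.~\cite{wang24} split a one-versus-rest risk into binary risks under another model of complementary labels. The inequality in our Lemma~\ref{lem:replace} is not new: it follows from symmetrization and the contraction inequality of Meir and Zhang \cite{meir03}. We prove it by adapting the usual two-supremum proof of contraction \cite{ledoux91,meir03,maurer16} so that no prior symmetrization is needed. Treating the fixed risk minimizer separately from the supremum is also standard \cite[Chapter 26]{shalev14}. Our contribution is the short, complete proof that results.

\section{Review of complementary-label classification}
\label{sec:review}

We work in the setting of \cite{ishida17}. Let $K\ge2$, and let $p(\bmx,y)$ be a density on $\bR^d\times\{1,\ldots,K\}$. A classifier is given by scores $f=(g_1,\ldots,g_K)\in\cG^K$, where $\cG$ is a class of real functions, and it predicts the class with the highest score. Its risk for a loss $\cL$ is $R(f)=\bE_p[\cL(f(\bmx),y)]$. The learner sees independent samples $z_i=(\bmx_i,\oy_i)$, $i=1,\ldots,n$, with density
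\begin{align}
\label{eq:density}
\op(\bmx,\oy)=\frac{1}{K-1}\sum_{y\ne\oy}p(\bmx,y).
\end{align}
Summing over $\oy$ shows that $\bmx$ has the same marginal under $\op$ and $p$.

Fix a binary loss $\ell:\bR\to[0,1]$ that is $L_\ell$-Lipschitz and satisfies $\ell(r)+\ell(-r)=1$, such as the sigmoid or ramp loss.\footnote{Given the symmetry, the range $[0,1]$ just means that $\ell$ is nonnegative. This is implicit in \cite{ishida17}, where the proof of Lemma 5 uses $0\le\oL_\OVA\le2$. As there, we take all suprema and minimizers to be measurable.} The ordinary and complementary losses are
\begin{align*}
\cL_\OVA(f,y)&=\ell(g_y)+\frac{1}{K-1}\sum_{k\ne y}\ell(-g_k),
&\cL_\PC(f,y)&=\sum_{k\ne y}\ell(g_y-g_k),\\
\oL_\OVA(f,y)&=\ell(-g_y)+\frac{1}{K-1}\sum_{k\ne y}\ell(g_k),
&\oL_\PC(f,y)&=\sum_{k\ne y}\ell(g_k-g_y),
\end{align*}
where the argument $\bmx$ is suppressed. The risk estimator is
\begin{align}
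\label{eq:estimator}
\widehat R(f)=\frac{K-1}{n}\sum_{i=1}^n\oL(f(\bmx_i),\oy_i)-M_1+M_2,
\end{align}
with $(M_1,M_2)=(K,2)$ for OVA and $(M_1,M_2)=(K(K-1)/2,\,K-1)$ for PC.

Let $\widehat f$ and $f^*$ minimize $\widehat R$ and $R$ over $\cG^K$, respectively. With independent uniform signs $\sigma_1,\ldots,\sigma_n$, the Rademacher complexity of $\cG$ is
\begin{align*}
\fR_n(\cG)=\bE\,\bE_\sigma\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(\bmx_i)\ \ge\ 0.
\end{align*}
Our target is Theorem 6 of \cite{ishida17}. It states that, for the respective loss, with probability at least $1-\delta$,
\begin{align}
\label{eq:old-ova}
\text{OVA:}\quad R(\widehat f)-R(f^*)&\le4K(K-1)L_\ell\fR_n(\cG)+(K-1)\sqrt{\frac{8\ln(2/\delta)}{n}},\\
\label{eq:old-pc}
\text{PC:}\quad R(\widehat f)-R(f^*)&\le8K(K-1)^2L_\ell\fR_n(\cG)+(K-1)^2\sqrt{\frac{2\ln(2/\delta)}{n}}.
\end{align}
There is nothing to prove when $\delta\ge1$.

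\section{Classification risk from weighted binary terms}
\label{sec:risk}

This section establishes unbiasedness and puts the two losses into a common form. The first result and its argument are from \cite[Theorem 1]{ishida17}. We include them to be self-contained.

\begin{theorem}
\label{thm:unbiased}
Suppose that two losses $\cL,\oL$ and constants $M_1,M_2$ satisfy, for all $\bmx$ and $y$,
\begin{align}
\label{eq:conditions}
\sum_{k=1}^K\oL(f(\bmx),k)=M_1,\qquad\oL(f(\bmx),y)+\cL(f(\bmx),y)=M_2.
\end{align}
Then the estimator \eqref{eq:estimator} satisfies $\bE[\widehat R(f)]=R(f)$.
\end{theorem}

\begin{proof}
By \eqref{eq:density} and then \eqref{eq:conditions},
\[
(K-1)\,\bE_{\op}\big[\oL(f(\bmx),\oy)\big]
=\bE_p\Big[\sum_{k\ne y}\oL(f(\bmx),k)\Big]
=M_1-M_2+R(f).\qedhere
\]
\end{proof}

Now let $\psi=\ell-\frac12$. This function is odd and $L_\ell$-Lipschitz, and $|\psi|\le\frac12$. Substituting $\ell(\pm r)=\frac12\pm\psi(r)$ into the four losses gives, for both OVA and PC,
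\begin{align}
\label{eq:form}
\oL=\frac{M_2}{2}+h_f,\qquad\cL=\frac{M_2}{2}-h_f,\qquad
h_f(\bmx,y)=\sum_ec_e(y)\,\psi\big(u_{f,e}(\bmx)\big).
\end{align}
The terms are listed below. The last column, $N$, counts the occurrences of score functions in all the margins together.
\begin{center}
\begin{tabular}{lcclc}
\toprule
Loss & Index $e$ & Margin $u_{f,e}$ & Weight $c_e(y)$ & $N$\\
\midrule
OVA & class $k$ & $g_k$ & $-1$ if $y=k$; otherwise $\frac{1}{K-1}$ & $K$\\[3pt]
PC & pair $j<k$ & $g_j-g_k$ & $-1$ if $y=j$; $1$ if $y=k$; otherwise $0$ & $K(K-1)$\\
\bottomrule
\end{tabular}
\end{center}
The margins do not depend on the label, and in both rows
\begin{align}
\label{eq:weights}
\sum_yc_e(y)=0,\qquad\sum_e|c_e(y)|=M_2,\qquad|c_e(y)|\le1.
\end{align}
The first property gives $\sum_yh_f(\bmx,y)=0$. Hence \eqref{eq:conditions} holds with $M_1=KM_2/2$, which is the value used in \eqref{eq:estimator}, and $\widehat R$ is unbiased. The second gives $|h_f|\le M_2/2$. The third makes each term of $h_f$ an $L_\ell$-Lipschitz function of its margin, whatever the label is.

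\section{Estimation error bounds}
\label{sec:bounds}

We need one lemma.

\begin{lemma}
\label{lem:replace}
Let $z,z_1,\ldots,z_n$ be i.i.d. Let $(q_t)_{t\in T}$ and $(v_t)_{t\in T}$ be families of real functions, the first uniformly bounded, such that $|q_s-q_t|\le|v_s-v_t|$ pointwise for all $s,t\in T$. Then, with $\mu_t=\bE[q_t(z)]$,
\begin{align*}
\bE\sup_t\sum_{i=1}^n\big(\mu_t-q_t(z_i)\big)\le2\,\bE\,\bE_\sigma\sup_t\sum_{i=1}^n\sigma_iv_t(z_i).
\end{align*}
\end{lemma}

\begin{proof}
For any real numbers $(a_t)_{t\in T}$ and a uniform sign $\sigma$ independent of $z$,
\begin{align*}
2\,\bE\sup_t\big[a_t+\mu_t-q_t(z)\big]
&\le\sup_s\big[a_s+2\mu_s\big]+\bE\sup_t\big[a_t-2q_t(z)\big]\\
&\le\bE\sup_{s,t}\big[a_s+a_t+2q_s(z)-2q_t(z)\big]\\
&\le\bE\sup_{s,t}\big[a_s+a_t+2v_s(z)-2v_t(z)\big]\\
&=2\,\bE\sup_t\big[a_t+2\sigma v_t(z)\big].
\end{align*}
The first line splits a supremum, and the second uses $\sup\bE\le\bE\sup$. The third uses $q_s-q_t\le|v_s-v_t|$, where the absolute value can be dropped because $s$ and $t$ may be exchanged. The fourth averages over $\sigma=\pm1$.

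Thus replacing the summand $\mu_t-q_t(z_i)$ by $2\sigma_iv_t(z_i)$ cannot decrease the expected supremum: condition on all variables except $(z_i,\sigma_i)$, and let $a_t$ be the sum of the other $n-1$ summands. Making this replacement for $i=1,\ldots,n$ in turn proves the lemma.\footnote{No integrability of $v_t$ is required. Subtracting a fixed $v_{t_0}$ from every $v_t$ changes neither the hypothesis nor the inner expectation $\bE_\sigma$ in the conclusion. After this, every supremum is bounded below by a constant (take $s=t=t_0$). All expectations then exist in $(-\infty,\infty]$, and Tonelli's theorem justifies the conditioning.}
\end{proof}

We also use \emph{McDiarmid's inequality} \cite{mcdiarmid89}: if a function $\Phi$ of $n$ independent variables changes by at most $b$ whenever one variable is changed, then for $\delta\in(0,1)$ we have $\Phi\le\bE[\Phi]+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

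\begin{theorem}
\label{thm:main}
For either loss and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\label{eq:main}
R(\widehat f)-R(f^*)\le(K-1)\left(2NL_\ell\fR_n(\cG)+M_2\sqrt{\frac{2\ln(1/\delta)}{n}}\right).
\end{align}
\end{theorem}

\begin{proof}
Put
\begin{align*}
D(f)=\frac1n\sum_{i=1}^n\big(\bE_{\op}[h_f]-h_f(z_i)\big),\qquad
\Phi=\Big(\sup_fD(f)\Big)-D(f^*).
\end{align*}
By unbiasedness, \eqref{eq:estimator} and \eqref{eq:form}, we have $R(f)-\widehat R(f)=(K-1)D(f)$. Since $\widehat R(\widehat f)\le\widehat R(f^*)$, it follows that
\begin{align*}
R(\widehat f)-R(f^*)\le(K-1)\Phi.
\end{align*}
As $|h_f|\le M_2/2$, changing one sample moves each $D(f)$ by at most $M_2/n$, and so moves $\Phi$ by at most $2M_2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
\begin{align*}
\Phi\le\bE[\Phi]+M_2\sqrt{2\ln(1/\delta)/n}.
\end{align*}
It remains to bound $\bE[\Phi]$. We have $\bE[D(f^*)]=0$ because $f^*$ does not depend on the sample. Split $\sup_fD(f)$ over the terms of \eqref{eq:form}, and apply Lemma~\ref{lem:replace} to term $e$ with $q_f(\bmx,\oy)=c_e(\oy)\psi(u_{f,e}(\bmx))$ and $v_f(\bmx,\oy)=L_\ell u_{f,e}(\bmx)$. Its hypothesis holds because $|c_e|\le1$. This gives
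\begin{align*}
\bE[\Phi]=\bE\sup_fD(f)
\le2L_\ell\sum_e\bE\,\bE_\sigma\sup_f\frac1n\sum_{i=1}^n\sigma_iu_{f,e}(\bmx_i)
=2NL_\ell\fR_n(\cG).
\end{align*}
For the last step, each of the $N$ occurrences of a score $\pm g_k$ in the margins contributes $\fR_n(\cG)$, since $(-\sigma_i)_i$ and $(\sigma_i)_i$ have the same distribution.
\end{proof}

With the values of $N$ and $M_2$ inserted, \eqref{eq:main} reads
\begin{align*}
\text{OVA:}\quad R(\widehat f)-R(f^*)&\le2K(K-1)L_\ell\fR_n(\cG)+(K-1)\sqrt{\frac{8\ln(1/\delta)}{n}},\\
\text{PC:}\quad R(\widehat f)-R(f^*)&\le2K(K-1)^2L_\ell\fR_n(\cG)+(K-1)^2\sqrt{\frac{2\ln(1/\delta)}{n}}.
\end{align*}
Each term is at most its counterpart in \eqref{eq:old-ova} or \eqref{eq:old-pc}, so Theorem 6 of \cite{ishida17} follows in full.\footnote{This also bypasses a sign slip in the original argument. The proof of Lemma 3 in \cite[Appendix B]{ishida17} rewrites the centered OVA loss as $\frac{1}{K-1}\sum_k\psi(g_k)+\frac{K-2}{K-1}\psi(-g_{\oy})$. Since $\psi$ is odd, the second coefficient should be $\frac{K}{K-1}$. With this correction, that argument yields $4K(K+1)$ in \eqref{eq:old-ova}, the coefficient found in \cite{katsura20}. Theorem~\ref{thm:main} shows that \eqref{eq:old-ova} is nevertheless true as stated.}

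The convergence rate obtained in \cite{ishida17} follows as before. Let $\cG$ consist of the functions $\bmx\mapsto\langle w,\phi(\bmx)\rangle$ with $\|w\|\le C_w$, where $\phi$ maps into a Hilbert space and $\|\phi(\bmx)\|\le C_\phi$. The Cauchy--Schwarz inequality gives
\begin{align*}
\fR_n(\cG)\le\frac{C_w}{n}\Big(\bE\Big\|\sum_{i=1}^n\sigma_i\phi(\bmx_i)\Big\|^2\Big)^{1/2}\le\frac{C_wC_\phi}{\sqrt n},
\end{align*}
so the estimation error is $\mathcal{O}_p(1/\sqrt n)$.

\section{Conclusions}

We proved the estimation error bounds of Ishida et al.\ for OVA and PC by a single argument, with smaller constants. Once the label is confined to the weights, each property in \eqref{eq:weights} supplies one part of the proof. Zero sums give unbiasedness, the total absolute weight gives concentration, and the bound on individual weights gives the complexity term. The same argument therefore applies to any other loss of the form \eqref{eq:form} whose weights satisfy \eqref{eq:weights} and whose margins are signed sums of distinct scores.

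\end{document}
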